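# A SHARP ANGLE THRESHOLD FOR SIMPLEX GRADIENTS COMPUTED FROM PROJECTED POLL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Custódio, Krulikovski, and Raydan follows each failed poll of a direct search with a projected simplex gradient step. Its analysis uses infeasible poll points, whereas its main experiments project those points onto the feasible set. We ask when a fixed finite set of directions still determines the gradient after projection. Consider convex sets in $\mathbb R^n$, $n\ge3$, with nonempty interior, defined by smooth convex constraints of which at most $p$ meet at a point, at dihedral angles of at least $\arccos\tau$. For $3\le p\le n$, a finite poll set that gives well-poised projected samples on all these sets exists if and only if $(p-2)\tau<1$. The same threshold governs the convergence of a sufficient decrease version of the hybrid method. For $p=2$ no angle condition is needed, and the least number of directions is $2n$. Below the threshold, and for linearly independent active normals, $O(np)$ random directions serve all such sets with high probability, and $O(n)$ serve any given one with locally Lipschitz normals. The constants depend only on $1-(p-2)\tau$. Without the simplex gradient step, no finite poll set suffices for $p=2$, and right-angled corners with $p<n$ require at least $2^p(n-p+1)$ directions.

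**Key words.** Derivative-free Optimization, Convex Constraints, Directional Direct Search, Simplex Gradient, Poisedness, Projection

## 1. Introduction.

We study the problem

$$\min\{f(x): x\in\Omega\},\qquad \Omega=\Omega_1\cap\dots\cap\Omega_N\subset\mathbb R^n, \tag{1.1}$$

where the sets $\Omega_i$ are closed and convex and $f$ is continuously differentiable. An algorithm may project onto $\Omega$ and evaluate $f$ at feasible points, but it has no access to derivatives.

Custódio, Krulikovski, and Raydan [5] combined Directional Direct Search (DDS) with the Spectral Projected Gradient (SPG) method [3]. When a poll fails, their method, DDS-SPG, fits a simplex gradient to the poll values and takes an SPG step with it. The accuracy of that gradient is proved for the points $x+\delta d$, feasible or not. In the main experiments of [5], however, the poll points are first projected onto $\Omega$. The authors also test, numerically, whether this projection alone, in a variant called DDS-Proj, accounts for the gains they observe.

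Projection can flatten a sample set into a hyperplane, and the gradient is then no longer determined. This raises the question treated here. *On which feasible sets does a fixed finite poll set still determine the gradient after projection, and how many directions does it need?*

Two earlier works are closest to this question. Jia, Lapucci, and Mansueto [9] showed that the projected coordinate directions positively span the tangent cones of a single smooth convex set, and derived a convergent pattern search. They do not treat corners. Hough and Roberts [8] noted that projected coordinate steps can be affinely dependent. They therefore draw from a dense sequence of directions until an independent sample appears, which works on general convex sets but does not provide a finite list in advance. Other approaches adapt the directions to the constraints [7, 10, 11, 13] or use the projection in a nonsmooth reformulation [6].

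The answer depends on the number $p$ of smooth constraints that can meet at a point and on the angles between them. Feasible sets are assumed to have nonempty interior.

- For $p=1$ and $p=2$ we characterize the poll sets that always work. Their least sizes are $n+1$ and $2n$ (Theorem 4.1).
- For $3\le p\le n$, one finite poll set works for all sets with dihedral angles at least $\arccos\tau$ exactly when $(p-2)\tau<1$ (Theorem 4.9). The critical angle is $0^\circ$ for three constraints and $60^\circ$ for four, and it tends to $90^\circ$.
- At a fixed margin below this threshold, and with independent active normals, $O(np)$ directions serve the whole class. For one given set with locally Lipschitz normals, $O(n)$ random directions suffice with high probability, and $4n$ suffice almost surely if no angle is acute (Theorem 4.7).

In contrast, DDS-Proj needs exponentially many directions even at right-angled corners (Theorem 5.1). For fixed poll sets, this separates the effect of the SPG step from that of the projection. Our negative results concern fixed poll sets only, and do not apply to adaptive sampling such as that of [8].

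Section 2 reduces the geometry of projected polls to polyhedra. Section 3 states the algorithms and relates that geometry to convergence. The main results are proved in Section 4, DDS-Proj is examined in Section 5, and Section 6 lists what remains open.

**Notation.** Throughout, $n\ge3$, the norm is Euclidean, and $D$ is a finite set of unit vectors. We write $P_C$ for the projection onto a closed convex set $C$, $e_i$ for the coordinate vectors, and $t^+=\max\{t,0\}$.

## 2. Preliminaries.

### 2.1. Feasible sets.

We assume that $\Omega$ has nonempty interior and that each $\Omega_i$ is *smooth*, meaning that it has a unique outer unit normal $\nu_i(x)$ at every boundary point $x$. Then $\nu_i$ is continuous and $\partial\Omega_i$ is a $C^1$ hypersurface. Balls, ellipsoids, and half-spaces are smooth, and a box is an intersection of half-spaces. For $x\in\Omega$, let $I(x)=\{i: x\in\partial\Omega_i\}$.

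**Definition 2.1.** *For $p\ge1$ and $\tau\in[0,1]$, the class $\mathcal C(p,\tau)$ consists of the sets $\Omega$ as above such that, for all $x\in\Omega$,*

$$|I(x)|\le p\qquad\text{and}\qquad \nu_i(x)^\top\nu_j(x)\ge-\tau\quad\text{for } i,j\in I(x).$$

*We call $\Omega$ regular if the vectors $\nu_i(x)$, $i\in I(x)$, are linearly independent for all $x\in\Omega$.*

The value $\tau=1$ imposes no restriction on the angles, and $\tau=0$ excludes acute dihedral angles. The total number $N$ of constraints is arbitrary.

If $\Omega$ contains the ball with center $\bar x$ and radius $\rho>0$, then

$$\nu_i(y)^\top(y-\bar x)\ge\rho\quad\text{for all } y\in\partial\Omega_i. \tag{2.1}$$

In particular, $0\notin\operatorname{conv}\{\nu_i(x): i\in I(x)\}$. These normals generate the normal cone of $\Omega$ at $x$ [14, Corollary 23.8.1].

### 2.2. Projected poll sets.

For $x\in\Omega$ and $\delta>0$, let $U(x,\delta)$ be the matrix with columns

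$$\frac{P_\Omega(x+\delta d)-x}{\delta},\qquad d\in D.$$

Each column has norm at most one. Put $\sigma_n(U)=\min_{\|h\|=1}\|U^\top h\|$. The next definition asks for $\Lambda$-poisedness [4] of the projected sample, uniformly for small steps.

**Definition 2.2.** *The set $D$ is poised on $\Omega$ if, for each compact $X\subset\Omega$, there are $\Lambda,\bar\delta>0$ such that $\sigma_n(U(x,\delta))\ge1/\Lambda$ for all $x\in X$ and $0<\delta\le\bar\delta$.*

Tangent cones are not enough to verify this property, because $x$ may lie at a distance of order $\delta$ from a constraint. We therefore allow offsets. A *model* of $\Omega$ is a polyhedron

$$W=\{y:\nu_i^\top y\le s_i,\ i\in I\},$$

where $I=I(x)$ and $\nu_i=\nu_i(x)$ for some $x\in\Omega$, and the numbers $s_i\ge0$ are arbitrary. The point $u=P_W(d)$ is characterized by

$$u\in W,\qquad d=u+\sum_{i\in I}\mu_i\nu_i,\qquad \mu_i\ge0,\qquad \mu_i>0\ \Rightarrow\ \nu_i^\top u=s_i. \tag{2.2}$$

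We write $A(d)=\{i:\mu_i>0\}$. When the normals are independent, the multipliers are unique.

**Lemma 2.3.** *If $P_W(D)$ spans $\mathbb R^n$ for every model $W$ of $\Omega$, then $D$ is poised on $\Omega$.*

*Proof.* Otherwise there are feasible points $x_k\to x$ and steps $\delta_k\to0$ with $\sigma_n(U(x_k,\delta_k))\to0$. Let $I=I(x)$ and $\nu_i=\nu_i(x)$. For $i\in I$, let $z_{ik}$ be a point of $\partial\Omega_i$ nearest to $x_k$, and put $r_{ik}=\|z_{ik}-x_k\|$. Then $z_{ik}\to x$. Along a subsequence, $\min\{r_{ik}/\delta_k,2\}$ tends to some $s_i$ for each $i$. Let $W$ be the model with these offsets.

Fix $d\in D$, and put $y_k=P_\Omega(x_k+\delta_kd)$ and $u_k=(y_k-x_k)/\delta_k$. For large $k$ we have $I(y_k)\subset I$ and

$$d=u_k+\sum_{i\in I(y_k)}\mu_{ik}\nu_i(y_k),\qquad\mu_{ik}\ge0.$$

Set $\mu_{ik}=0$ for the other $i\in I$. The multipliers are bounded by (2.1). Along a further subsequence, $u_k\to u$ and $\mu_{ik}\to\mu_i$, so that $d=u+\sum\mu_i\nu_i$.

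The inequality $\nu_i(z_{ik})^\top(y_k-z_{ik})\le0$ gives $\nu_i(z_{ik})^\top u_k\le\min\{r_{ik}/\delta_k,1\}$. Hence $u\in W$. If $\mu_i>0$, then $y_k\in\partial\Omega_i$ for large $k$. Since $\Omega_i$ contains the ball of radius $r_{ik}$ about $x_k$, we get $\nu_i(y_k)^\top u_k\ge r_{ik}/\delta_k$, and so $\nu_i^\top u=s_i$.

Thus (2.2) holds. A subsequence of $U(x_k,\delta_k)$ therefore converges to the matrix with columns $P_W(d)$. This matrix has rank $n$, a contradiction. ∎

## 3. The hybrid approach with projected polls.

Projected points need not lie on a mesh, so we replace the integer lattices of [5] by a sufficient decrease test. We also truncate the backtracking, so that every iteration is finite. Projections are exact.

---

**Algorithm DDS-SPG with projected polls.**

**Initialization.** Choose $D$, $x_0\in\Omega$, $\delta_0,\zeta>0$, $\theta,\gamma\in(0,1)$, $0<\lambda_{\min}\le\lambda_{\max}$, and nonnegative numbers $\eta_k\to0$.

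**For** $k=0,1,2,\dots$

1. **Poll step.** If $f(y)<f(x_k)-\zeta\delta_k^2$ for some $y=P_\Omega(x_k+\delta_kd)$ with $d\in D$, take any such $y$ as $x_{k+1}$, set $\delta_{k+1}=\delta_k$, and skip Step 2. Otherwise the poll is unsuccessful and $\delta_{k+1}=\theta\delta_k$.

2. **SPG step.** Let $b_k$ have entries $[f(P_\Omega(x_k+\delta_kd))-f(x_k)]/\delta_k$. Let $g_k$ be the minimum norm least squares solution of $U(x_k,\delta_k)^\top g=b_k$. Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and put $v_k=P_\Omega(x_k-\lambda_kg_k)-x_k$. Find the first $\alpha\in\{1,\frac12,\dots,2^{-k}\}$ such that
$$f(x_k+\alpha v_k)\le f(x_k)+\gamma\alpha g_k^\top v_k+\eta_k. \tag{3.1}$$
If it exists and $f(x_k+\alpha v_k)<f(x_k)$, set $x_{k+1}=x_k+\alpha v_k$. Otherwise set $x_{k+1}=x_k$.

**EndFor**

---

DDS-Proj is the same algorithm with Step 2 replaced by $x_{k+1}=x_k$.

*Hypothesis* 3.1. The function $f$ is $C^1$ on a neighborhood of $\Omega$, and $\{x\in\Omega: f(x)\le f(x_0)\}$ is compact.

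Safeguarded spectral steps are admissible choices of $\lambda_k$. The nonmonotone test of [5] also has the form (3.1): the values $f(x_k)$ converge, so the gap between $f(x_k)$ and the maximum of a fixed number of recent values can be absorbed in $\eta_k$.

We say that a method *converges on $\Omega$* if, whenever Hypothesis 3.1 holds, infinitely many polls are unsuccessful and every limit point of the corresponding iterates is stationary. It *stalls on $\Omega$* if, for every choice of parameters, there are a convex coercive $f$ with Lipschitz gradient and a nonstationary $x_0$ such that $x_k=x_0$ for all $k$.

**Theorem 3.2.** *If $D$ is poised on $\Omega$, then DDS-SPG converges on $\Omega$.*

*Proof.* The values $f(x_k)$ are nonincreasing and bounded below. If only finitely many polls failed, $\delta_k$ would eventually be constant and $f(x_k)$ would tend to $-\infty$. So infinitely many fail, and $\delta_k\to0$.

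Let $x_k\to x_*$ along unsuccessful iterations. By the mean value theorem, $b_k-U(x_k,\delta_k)^\top\nabla f(x_k)\to0$. Poisedness then gives $g_k\to\nabla f(x_*)$. We may assume that $\lambda_k\to\lambda$, so that
$$v_k\to v=P_\Omega(x_*-\lambda\nabla f(x_*))-x_*.$$

Suppose that $x_*$ is not stationary. Then $\nabla f(x_*)^\top v\le-\|v\|^2/\lambda<0$, and some $\bar\alpha=2^{-j}$ satisfies
$$f(x_*+\bar\alpha v)<f(x_*)+\gamma\bar\alpha\nabla f(x_*)^\top v.$$
By continuity, $\bar\alpha$ satisfies (3.1) for all large $k$ in the subsequence. The backtracking thus stops at some $\alpha\ge\bar\alpha$, and
$$f(x_{k+1})-f(x_k)\le\gamma\bar\alpha g_k^\top v_k+\eta_k.$$
The right side has a negative limit, which contradicts the convergence of $f(x_k)$. ∎

All our counterexamples rest on the next lemma.

**Lemma 3.3.** *Let $K$ be a polyhedral cone with nonempty interior, and let $z$ satisfy $z^\top y>0$ for some $y\in K$.*

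1. *If $z^\top P_K(d)=0$ for all $d\in D$, then DDS-SPG stalls on $K$.*
2. *If $z^\top P_K(d)\le0$ for all $d\in D$, then DDS-Proj stalls on $K$, and DDS-SPG stalls on $K'=\{y\in K: z^\top y\ge0\}$.*

*Proof.* Take $x_0=0$ and $f(x)=-z^\top x+((\|x\|-\delta_0)^+)^2$. The origin is not stationary. The poll points at the origin are $\delta_kP_K(d)$, with values $-\delta_kz^\top P_K(d)\ge0$. Hence every poll fails, in both cases. In the first case we also have $b_k=0$, so $g_k=v_k=0$.

It remains to treat $K'$, which has nonempty interior. If $z^\top P_{K'}(d)>0$, then $P_{K'}(d)$ is a local, and hence global, minimizer of the distance to $d$ over $K$. This contradicts $z^\top P_K(d)\le0$. So the first statement applies to $K'$. ∎

No trial point improves $f$ in these examples, so they also apply when only simple decrease is required.

## 4. Convergence analysis.

By Lemma 2.3 and Theorem 3.2, convergence follows once no $h\ne0$ is orthogonal to $P_W(D)$ for any model $W$.

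### 4.1. The first case: At most two active constraints.

Consider the following condition on $D$:

$$\text{for all orthonormal }\nu,w,\text{ some } d\in D \text{ has } \nu^\top d\ge0\text{ and } w^\top d>0. \tag{4.1}$$

It implies that $D$ positively spans $\mathbb R^n$.

**Theorem 4.1.**

1. *$D$ is poised on every set in $\mathcal C(1,1)$ if and only if it positively spans $\mathbb R^n$.*
2. *$D$ is poised on every set in $\mathcal C(2,1)$ if and only if (4.1) holds.*

*In either case, if the condition fails, then DDS-SPG stalls on a member of the class. The least possible sizes of $D$ are $n+1$ and $2n$, respectively. Every orthonormal basis, together with its negative, satisfies (4.1).*

*Proof.* We begin with sufficiency. Let $W$ be a model, let $h\neq0$, and put $a_i=h^\top\nu_i$. We look for $d\in D$ such that $u=P_W(d)$ has $h^\top u\ne0$.

Suppose that no two of the $a_i$ have strictly opposite signs, as is automatic when $|I|\le1$. After changing the sign of $h$ if needed, all $a_i\le0$. Choose $d$ with $h^\top d>0$. Then $h^\top u=h^\top d-\sum\mu_ia_i>0$.

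In the remaining case, we may relabel the constraints and change the sign of $h$ so that $0<a_1\le-a_2$. The vector $w=h-a_1\nu_1$ is orthogonal to $\nu_1$. Since $\nu_1^\top\nu_2>-1$,
$$w^\top\nu_2=a_2-a_1\nu_1^\top\nu_2<a_2+a_1\le0.$$
In particular $w\ne0$, and (4.1) gives $d$ with $\nu_1^\top d\ge0$ and $w^\top d>0$. By (2.2),
$$h^\top u=\begin{cases}w^\top d+a_1\nu_1^\top d-\mu_2a_2,&\mu_1=0,\\ w^\top d+a_1s_1-\mu_2w^\top\nu_2,&\mu_1>0.\end{cases}$$
Both expressions are positive.

We turn to necessity. If $D$ does not positively span, choose $z\ne0$ with $z^\top d\le0$ on $D$, and apply Lemma 3.3(2) with $K=\mathbb R^n$. If (4.1) fails for $\nu,w$, take $K=\{y:\nu^\top y\le0\}$ and $z=\nu+tw$ with $t>0$. When $\nu^\top d\ge0$, we have $z^\top P_K(d)=tw^\top d\le0$. When $\nu^\top d<0$, we have $z^\top P_K(d)=z^\top d<0$ for small $t$. Since $w\in K$ and $z^\top w>0$, DDS-SPG stalls on $K'\in\mathcal C(2,1)$. By Theorem 3.2, stalling excludes poisedness.

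The least size of a positive spanning set is $n+1$ [4]. Assume (4.1), and choose a unit vector $\nu$ orthogonal to no element of $D$. The elements with $\nu^\top d>0$ project onto a positive spanning set of $\nu^\perp$, so there are at least $n$ of them. The same holds for $-\nu$, and hence $|D|\ge2n$.

Finally, let $q_1,\dots,q_n$ be orthonormal. Since $\sum_j(\nu^\top q_j)(w^\top q_j)=0$, some $j$ has $w^\top q_j\ne0$ and $(\nu^\top q_j)(w^\top q_j)\ge0$. One of $\pm q_j$ then satisfies (4.1). ∎

The last observation is a form of [9, Proposition 3.5], where it is used for a single constraint.

The orthonormal basis may also change at every iteration, as in OrthoMADS [1]. In the proof of Lemma 2.3 one passes to a subsequence along which the bases converge, and obtains $\Lambda$ and $\bar\delta$ valid for all bases. No density of the directions is needed.

For the coordinate directions, a whole box can take the place of one of the two constraints.

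**Proposition 4.2.** *If $\Omega$ is the intersection of a box and one smooth convex set, and has nonempty interior, then $D=\{\pm e_1,\dots,\pm e_n\}$ is poised on $\Omega$.*

*Proof.* A model has the form $W=B\cap\{y:\nu^\top y\le s\}$, where we take $\nu=0$ if the smooth constraint is inactive. Here $B$ is a product of intervals, each containing $0$ and unbounded on at least one side. Let $\pi_j$ be the projection onto the $j$th interval. In this proof $\nu_j$ denotes the $j$th entry of $\nu$. Put
$$J=\{j:\nu_j\ne0,\ \pi_j(-\nu_j)=0\}.$$

For $i\notin J$, one of $d=\pm e_i$ has $\nu^\top d\le0$ and $P_B(d)\ne0$. Then $P_B(d)\in W$, so $P_W(d)$ is a nonzero multiple of $e_i$.

Now let $i\in J$. Some $j_0\notin J$ has $\nu_{j_0}\ne0$. Otherwise $-\nu$ would be a nonnegative combination of the normals of $B$, contrary to (2.1). Take $d=\operatorname{sign}(\nu_i)e_i$, which lies in $B$. Then $u=P_W(d)=P_B(d-\mu\nu)$, where $\mu\ge0$, and $\nu^\top u=s$ if $\mu>0$. Thus $u_j=0$ for $j\in J\setminus\{i\}$. If also $u_i=0$, then $\mu>0$ and
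$$s=\nu^\top u=\sum_{j\ne i}\nu_j\pi_j(-\mu\nu_j)\le\nu_{j_0}\pi_{j_0}(-\mu\nu_{j_0})<0,$$
which is impossible. The $n$ projected vectors just found form a triangular matrix with nonzero diagonal, and Lemma 2.3 applies. ∎

*Example* 4.3. A second smooth set cannot be added in Proposition 4.2. In $\mathbb R^3$, take $K=\{y: y_1\le0,\ y_1+y_2+y_3\le0\}$ and $z=(4,2,1)$. The projections of $e_1,e_2,e_3$ are $0$, $(-1,2,-1)/3$, and $(-1,-1,2)/3$, and each $-e_i$ is feasible. None of these six points has a positive inner product with $z$, but $(0,1,-1)\in K$ does. By Lemma 3.3, DDS-SPG with the coordinate directions stalls on $K'$, which is defined by one bound and two half-spaces.

### 4.2. The second case: Many active constraints.

In this subsection $p\ge2$ and
$$\kappa:=1-(p-2)\tau>0.$$
Let $W$ be a model of a set in $\mathcal C(p,\tau)$. If $\beta\ge0$ has at most $p-1$ nonzero entries, then

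$$\Big\|\sum_j\beta_j\nu_j\Big\|^2\ge(1+\tau)\|\beta\|^2-\tau\Big(\sum_j\beta_j\Big)^2\ge\kappa\|\beta\|^2. \tag{4.2}$$

This is the computation behind the simplex bound for spherical codes [12]. It does not prevent all $p$ normals from being almost positively dependent, so $W$ may be arbitrarily thin. For $I\neq\emptyset$, let $c\ne0$ be the point of least norm in $\operatorname{conv}\{\nu_j\}$. It satisfies

$$c^\top\nu_j\ge\|c\|^2>0\quad\text{for all } j\in I. \tag{4.3}$$

We first show that each constraint has a zero multiplier for a fixed fraction of random directions, however thin $W$ is. A dimension count then shows that so many directions cannot all project into one hyperplane.

**Lemma 4.4.** *Let $i\in I$ and $V=\operatorname{span}\{\nu_j: j\in I\}\cap\nu_i^\perp$. If*
$$\nu_i^\top d<0,\qquad c^\top d\le0,\qquad\|P_V(d)\|^2<\kappa(p-1)(\nu_i^\top d)^2,$$
*then $i\notin A(d)$.*

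*Proof.* Let $u=P_W(d)$. If $A(d)=I$, then $\nu_j^\top u=s_j\ge0$ for all $j$, so $c^\top u\ge0$. Together with (2.2) and (4.3), this gives $c^\top d>0$, which is excluded. Hence $|A(d)|\le p-1$.

Suppose that $i\in A(d)$, and put $t=-\nu_i^\top d>0$. Then
$$0\le\nu_i^\top u\le-t+\tau\sum_{j\ne i}\mu_j.$$
The sum has at most $p-2$ nonzero terms, so this is already a contradiction if $p=2$ or $\tau=0$. Otherwise $\sum_{j\ne i}\mu_j\ge t/\tau>(p-2)t$. The Cauchy–Schwarz inequality gives $\sum_{j\ne i}\mu_j^2\ge(p-2)t^2$.

Put $\beta_i=\mu_i+t$ and $\beta_j=\mu_j$ for $j\neq i$, and let $b=\sum\beta_j\nu_j$. Then $\beta$ is supported on $A(d)$, and $\|\beta\|^2\ge(p-1)t^2$. Let $\bar u$ be the projection of $u$ onto the span of the normals. Projecting (2.2) onto that span gives $P_V(d)=\bar u+b$. Moreover $b^\top\bar u=\sum\beta_js_j\ge0$. By (4.2),
$$\|P_V(d)\|^2\ge\|b\|^2\ge\kappa(p-1)t^2,$$
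a contradiction. ∎

The next proof uses three standard facts.

- Intersections of two half-spaces in $\mathbb R^n$ have VC dimension $O(n)$. Hence, for $m\ge C(\epsilon)n$ independent samples, the empirical frequencies of all these sets are within $\epsilon$ of their probabilities, except with probability $e^{-2n}$ [16].
- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$ [17, Theorem 2.26].
- An $m\times n$ standard Gaussian matrix with $m\ge n$ has spectral norm at most $3\sqrt m$, except with probability $e^{-m/2}$ [17, Theorem 6.1].

**Lemma 4.5.** *There are $q,C_0>0$, depending only on $\kappa$, with the following property. Let $d_1,\dots,d_m$ be independent and uniform on the unit sphere, with $m\ge C_0n$. With probability at least $1-e^{-n}$, for every unit vector $\nu$, every $c$ with $c^\top\nu\ge0$, every $r\ge1$, and every subspace $V\subset\nu^\perp$ of dimension at most $r$, at least $qm$ of the directions satisfy*
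$$\nu^\top d_l<0,\qquad c^\top d_l\le0,\qquad\|P_V(d_l)\|^2<\kappa r(\nu^\top d_l)^2.$$

*Proof.* The conditions are invariant under positive scaling, so we may replace the $d_l$ by standard Gaussian vectors $Z_l$. Let $t=\sqrt{32/\kappa}$, and let $\phi$ be the probability that a standard normal variable is at most $-t$. Put
$$S=\{l:\nu^\top Z_l\le-t,\ c^\top Z_l\le0\}.$$
Splitting $c$ along $\nu$ and $\nu^\perp$ shows that each index belongs to $S$ with probability at least $\phi/2$. By the first fact, $|S|\ge\phi m/4$ for all $\nu$ and $c$, except with probability $e^{-2n}$.

Next let $\psi(a,b)=(|b|-L(a+t)^+)^+$. This function is $(L+1)$-Lipschitz and equals $|b|$ when $a\le-t$. By dominated convergence, we can fix $L=L(\kappa)$ so that $\mathbb E\,\psi(G_1,G_2)^2\le2\phi$ for independent standard normal $G_1,G_2$. For orthonormal $\nu,v$, define
$$F(\nu,v)=\Big(\sum_l\psi(\nu^\top Z_l,v^\top Z_l)^2\Big)^{1/2}.$$
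This is an $(L+1)$-Lipschitz function of $(Z_1,\dots,Z_m)$ with mean at most $\sqrt{2\phi m}$. It therefore exceeds $\sqrt{3\phi m}$ with probability at most $2e^{-c_1m}$, where $c_1=c_1(\kappa)>0$.

When the matrix with rows $Z_l^\top$ has norm at most $3\sqrt m$, the function $F$ is $3(L+1)\sqrt m$-Lipschitz in $(\nu,v)$. The set of orthonormal pairs has a net of mesh $(2-\sqrt3)\sqrt\phi/(3L+3)$ with at most $e^{c_2n}$ points, where $c_2=c_2(\kappa)$. For large $C_0$, a union bound gives $F^2\le4\phi m$ for all pairs, except with probability $2e^{-2n}$.

Summing this bound over an orthonormal basis of $V$ yields
$$\sum_{l\in S}\|P_V(Z_l)\|^2\le4\phi mr.$$
So at most $\phi m/8$ indices in $S$ have $\|P_V(Z_l)\|^2\ge32r=\kappa rt^2$. All other indices in $S$ satisfy the three conditions. Take $q=\phi/8$, and note that $3e^{-2n}\le e^{-n}$. ∎

For the dimension count, consider parameters $\omega=(\nu_1,\dots,\nu_r,s,h)$ with independent $\nu_j$. For $A\subset\{1,\dots,r\}$, define
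$$E_A=\{y:\nu_j^\top y=s_j,\ j\in A\},\qquad\ell_{\omega,A}(d)=h^\top P_{E_A}(d).$$
The function $\ell_{\omega,A}$ is affine, and its coefficients depend smoothly on $\omega$. It is nonconstant exactly when $h\notin\operatorname{span}\{\nu_j: j\in A\}$. Call $d$ an *accidental zero* of $\omega$ if some nonconstant $\ell_{\omega,A}$ vanishes at $d$.

The following covering argument is of a kind familiar from embedding theorems [15]. Related dimension counts appear in phase retrieval [2].

**Lemma 4.6.** *Let $\Theta$ be a set of parameters with Hausdorff dimension less than an integer $M$, and let $d_1,\dots,d_m$ be independent and uniform on the unit sphere. Almost surely, for every $\omega\in\Theta$, there are fewer than $M$ indices $l$ for which $d_l$ or $-d_l$ is an accidental zero of $\omega$.*

*Proof.* There are finitely many ways to choose $M$ indices, with a sign and a set $A_l$ for each. Fix one choice. The parameters for which all $\ell_{\omega,A_l}$ are defined and nonconstant form an open set, which is a countable union of closed balls. On one such ball, the coefficients of these functions are Lipschitz in $\omega$, and their gradients are bounded away from zero.

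Cover the part of $\Theta$ in this ball by subsets of diameters $\epsilon_j$, with $\sum_j\epsilon_j^M$ arbitrarily small. Suppose that some $\omega$ in the $j$th subset has the $M$ prescribed zeros. Then each of the $M$ directions lies within distance $O(\epsilon_j)$ of a hyperplane determined by that subset. For $n\ge3$, a coordinate of a uniform unit vector has bounded density. By independence, the event has probability $O(\epsilon_j^M)$, with a constant that does not depend on the cover. Summing over $j$ proves the claim. ∎

**Theorem 4.7.** *Let $p\ge2$ and $\kappa=1-(p-2)\tau>0$. Let $d_1,\dots,d_m$ be independent and uniform on the unit sphere. There is a constant $C$, depending only on $\kappa$, such that the following hold.*

1. *If $m\ge Cnp$, then, with probability at least $1-e^{-n}$, the set $D=\{d_1,\dots,d_m\}$ is poised on all regular sets in $\mathcal C(p,\tau)$.*
2. *Fix a regular $\Omega\in\mathcal C(p,\tau)$ whose normals $\nu_i$ are locally Lipschitz. If $m\ge Cn$, then $D$ is poised on $\Omega$ with probability at least $1-e^{-n}$.*
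3. *If $\tau=0$ and $D=\{\pm d_1,\dots,\pm d_m\}$, these conclusions hold almost surely with $m=n(p+1)$ and $m=2n$, respectively.*

*In each case DDS-SPG converges on the sets concerned.*

*Proof.* Let $\Theta$ consist of the parameters of the relevant models, together with a unit vector $h$. The finitely many possible numbers $r$ of constraints are treated separately.

For the whole class, $\Theta$ has dimension at most $(n-1)r+r+(n-1)$, which is less than $M:=n(p+1)$.

For a fixed $\Omega$ and an index set $I$ of size $r$, regularity implies that $\{x\in\Omega: I(x)=I\}$ is empty or a $C^1$ manifold of dimension $n-r$. So $\Theta$ is contained in a finite union of locally Lipschitz images of manifolds of dimension $(n-r)+r+(n-1)$, which is less than $M:=2n$.

Assume the conclusion of Lemma 4.6, and suppose that a unit vector $h$ is orthogonal to $P_W(D)$ for a relevant model $W$. By (2.2), $P_W(d)=P_{E_{A(d)}}(d)$. Hence $\ell_{\omega,A(d)}(d)=0$ for every $d\in D$.

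If $h$ is not in the span of all the normals, then every $d\in D$ is an accidental zero. Otherwise write $h=\sum_jh_j\nu_j$ and choose $i$ with $h_i\ne0$. Since the normals are independent, every $d$ with $i\notin A(d)$ is an accidental zero.

For the first two statements, take $C=\max\{C_0,2/q\}$. On the event of Lemma 4.5, Lemma 4.4 provides at least $qm\ge M$ directions with $i\notin A(d)$. This contradicts Lemma 4.6.

If $\tau=0$, then $i\in A(d)$ implies $\nu_i^\top d\ge s_i+\mu_i>0$. So at least one member of each pair $\pm d_l$ is an accidental zero, and $m=M$ gives the same contradiction.

Thus $P_W(D)$ always spans $\mathbb R^n$. Lemma 2.3 and Theorem 3.2 complete the proof. ∎

The order $n$ in the second statement is optimal, because a poised set has at least $n$ elements.

*Remark* 4.8. These size bounds need regularity. Let $a_1,\dots,a_k,h$ be orthonormal, let $\epsilon^2=1/(4k)$, and put
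$$K=\{y: a_j^\top y+\epsilon|h^\top y|\le0,\ j=1,\dots,k\}.$$
Then $K\in\mathcal C(2k,\epsilon^2)$, with $\kappa>1/2$. If $|h^\top d|\le\epsilon\sum_j(a_j^\top d)^+$, then (2.2) gives
$$P_K(d)=d-(h^\top d)h-\sum_j(a_j^\top d)^+a_j\in h^\perp.$$
For fixed $d$ and a uniformly random frame, the inequality fails with the same probability as $|G_0|\le\epsilon\sum_{j=1}^kG_j^+$, for independent standard normal $G_j$. Failure requires $\sum_jG_j^+<k/4$ or $|G_0|>\sqrt k/8$. By Gaussian concentration, it has probability at most $4e^{-k/128}$. Hence, whenever $|D|<e^{k/128}/4$, DDS-SPG stalls on one of these cones, by Lemma 3.3(1).

### 4.3. The angle threshold.

We now show that the condition $\kappa>0$ is exact, and that regularity is not needed for the existence of a finite poll set.

**Theorem 4.9.** *Let $3\le p\le n$ and $\tau\in[0,1]$. The following are equivalent.*

1. *Some finite $D$ is poised on every set in $\mathcal C(p,\tau)$.*
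2. *For some finite $D$, DDS-SPG converges on every set in $\mathcal C(p,\tau)$.*
3. *$(p-2)\tau<1$.*

*If $(p-2)\tau\ge1$, then for every finite $D$ the method stalls on a regular polyhedral cone in $\mathcal C(p,\tau)$.*

*Proof.* The first statement implies the second by Theorem 3.2.

Assume the third. The proof of Theorem 4.7(1) gives a finite set whose projections span $\mathbb R^n$ for every model with independent normals. Consider now a model with dependent normals, and write its vector $c$ as a convex combination $\sum\beta_j\nu_j$.

Choose $\xi\ne0$ with $\sum\xi_j\nu_j=0$ and $\sum\xi_j\ge0$. By (4.3), $\xi$ has a negative entry. Add the largest nonnegative multiple of $\xi$ to $\beta$ that keeps it nonnegative. The new coefficients still represent $c$, have sum at least one, and have at most $p-1$ nonzero entries. By (4.2),
$$\|c\|\ge\rho_0:=\sqrt{\kappa/(p-1)}.$$
By (4.3), every unit vector within distance $\rho_0$ of $-c/\|c\|$ then belongs to $W$, and so is its own projection. Enlarge $D$ by a finite set that contains a basis in every spherical cap of that radius. Lemma 2.3 now gives the first statement.

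Finally, assume that $k=p-2$ satisfies $k\tau\ge1$, and let $D$ be any finite set. Choose orthonormal $a,b$ such that $b^\top d\ne0$ for all $d\in D$. Fix $0<\rho<\min_{d\in D}|b^\top d|$ and define
$$\varphi(y)=|b^\top y|-\rho\,a^\top y.$$
Then $\varphi>0$ on $D$.

Let $Y$ be a $k$-dimensional subspace orthogonal to $a$ and $b$. Let $c_0,\dots,c_k\in Y$ be unit vectors forming a regular simplex, so that $\sum_jc_j=0$ and $c_i^\top c_j=-1/k$ for $i\ne j$. For $0<\epsilon<\frac14\min_{d\in D}\varphi(d)$, put
$$K=\{y: c_j^\top y\le0\ \ (1\le j\le k),\quad c_0^\top y+\epsilon\varphi(y)\le0\}.$$

The cone $K$ has the $p$ linearly independent normals
$$c_1,\dots,c_k,\qquad c_0+\epsilon(b-\rho a),\qquad c_0+\epsilon(-b-\rho a).$$
The last two have norm at least one and a positive inner product. After normalization, all inner products are therefore at least $-1/k\ge-\tau$. So $K$ is a regular member of $\mathcal C(p,\tau)$. Adding its defining inequalities shows that $\varphi\le0$ on $K$.

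Let $d\in D$ and $u=P_K(d)$. Denote the multipliers of the displayed normals by $\mu_1,\dots,\mu_k,\mu_+,\mu_-$, and put $\mu_0=\mu_++\mu_-$. Then
$$d-u=\sum_{j=0}^k\mu_jc_j+\epsilon(\mu_+-\mu_-)b-\epsilon\rho\mu_0a.$$
Since $\varphi$ is subadditive and $\varphi(u)\le0$,
$$4\epsilon<\varphi(d)\le\varphi(d-u)\le\epsilon(1+\rho^2)\mu_0\le2\epsilon\mu_0.$$
Hence $\mu_0>2$. On the other hand $\|d-u\|\le1$, so for $1\le j\le k$,
$$\Big(1+\frac1k\Big)(\mu_0-\mu_j)=(c_0-c_j)^\top(d-u)\le2.$$
It follows that $\mu_j>0$, and therefore $c_j^\top u=0$.

Thus every projected direction is orthogonal to $z=-c_1$, while $z^\top y>0$ in the interior of $K$. By Lemma 3.3(1), DDS-SPG stalls on $K$, and the second statement fails. ∎

## 5. Comparison with projected direct search.

DDS-SPG only needs the projected directions to span the space linearly. DDS-Proj needs one of them to be a descent direction, which is far more demanding at a corner.

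**Theorem 5.1.**

1. *For every finite $D$, DDS-Proj stalls on a regular intersection of two half-spaces in $\mathcal C(2,0)$.*
2. *If $1\le p<n$ and $|D|<2^p(n-p+1)$, then DDS-Proj stalls on an intersection of $p$ half-spaces with mutually orthogonal normals.*

*Proof.* For the first statement, choose orthonormal $\nu,b,w$ and a number $t$ with $0<t<\min_{d\in D}|b^\top d|$. The cone
$$K=\{y:\nu^\top y+t|b^\top y|\le0\}$$
has the independent normals $\nu\pm tb$, whose inner product is positive.

Let $u=P_K(d)$. If $\nu^\top u=0$, then $b^\top u=0$. Since $d-u$ is a nonnegative combination of $\nu\pm tb$, this would give $|b^\top d|\le t\,\nu^\top d\le t$, contrary to the choice of $t$. So $\nu^\top P_K(d)<0$ for all $d\in D$. As $w\in K$, Lemma 3.3(2) applies with $z=\nu+\epsilon w$ for small $\epsilon>0$.

For the second statement, choose orthonormal $\nu_1,\dots,\nu_p$, none orthogonal to an element of $D$. One of the $2^p$ sign patterns of $(\nu_i^\top d)_i$ is taken by at most $n-p$ directions. After changing signs of the $\nu_i$, it is the all-positive pattern.

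The subspace $E=\{\nu_1,\dots,\nu_p\}^\perp$ has dimension $n-p$, so the projections of those directions onto $E$ do not positively span it. Choose $w\in E\setminus\{0\}$ with $w^\top d\le0$ for all of them. Put
$$K=\{y:\nu_i^\top y\le0,\ i=1,\dots,p\},\qquad z=\sum_i\nu_i+\epsilon w.$$
Then
$$z^\top P_K(d)=\sum_i\min\{\nu_i^\top d,0\}+\epsilon w^\top d,$$
which is nonpositive on $D$ for small $\epsilon>0$. Since $w\in K$ and $z^\top w>0$, Lemma 3.3(2) applies. ∎

On the class of all right-angled corners with $p<n$ constraints, DDS-SPG therefore converges with $2n(p+1)$ directions, while DDS-Proj needs at least $2^p(n-p+1)$.

The gap persists when the corner is fixed and the directions are uniformly random. The all-positive pattern is then missed with probability at least $1-2^{-p}|D|$, in which case the proof above shows that DDS-Proj stalls. By Theorem 4.7(3), DDS-SPG converges on that corner almost surely with $2n$ random antipodal pairs.

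## 6. Concluding remarks.

A fixed poll set can supply accurate simplex gradients from feasible points alone. With at most two active smooth constraints, the orthogonal poll sets used in [5] already do so. With $3\le p\le n$ active constraints, a finite set for the whole class exists exactly when $(p-2)\tau<1$. On regular sets at a fixed margin below this threshold, the number of directions needed is polynomial, which is not true of projected polling alone.

Two quantitative questions remain open. We do not know whether the order $np$ in Theorem 4.7(1) is necessary when $p$ grows with $n$. Also, the constant $\Lambda$ is obtained by compactness and depends on $\Omega$ and $D$. Explicit bounds on it would be needed for complexity estimates, and to decide how accurately Dykstra's algorithm must compute the projections.
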